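# A Superlinear Arithmetic Lower Bound for the Binary Tree Extension of any Nowhere-Zero, Infinite-Dimensional Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Osborne showed that a finite-dimensional kernel can be multiplied by a binary tree kernel without losing linear-time inference. Once $n$ points are placed on a tree of depth $q$, the exact likelihood takes $O(n+q)$ arithmetic operations. Could the first factor be infinite-dimensional, for example a Matérn kernel on the line, which is linear-time on its own? We prove that it cannot, provided it is nowhere zero, or is continuous with positive diagonal on a compact domain. For every such kernel, there are $n$ points and a placement on a tree of depth at most $n$ for which computing the exact likelihood, its gradient, or the posterior variances from the tree weights takes $\Omega(n\log n)$ operations. The same holds at logarithmic depth if the inputs are per-point noise variances. The bounds are unconditional. They apply to all algorithms that use arithmetic, square roots, comparisons and final logarithms, even with free preprocessing of the data. Along the way, we give an explicit sparsity pattern with $N$ entries whose determinant takes $\Omega(N\log N)$ operations. To our knowledge, this is the first superlinear lower bound for sparse determinants against unrestricted arithmetic circuits.

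**Keywords:** Gaussian processes, binary tree kernels, lower bounds, algebraic complexity, sparse determinants

## 1 Introduction

Fitting a Gaussian process (GP) to $n$ observations means evaluating its likelihood many times, and each evaluation involves an $n\times n$ determinant. Kernels for which this takes linear time are valuable, and so are rules for combining them.

Cohen and Osborne (n.d.) give one such rule. They multiply the binary tree kernel of Cohen et al. (2022) by a base kernel of dimension $z$. Once the data are placed on a tree of depth $q$, their algorithms evaluate the likelihood in $O(nz^3+q)$ operations. The algorithms need $z$ to be finite, but it is not obvious that the problem does. The binary tree kernel is itself infinite-dimensional and linear-time, and so are the half-integer Matérn kernels on the line. One might hope that another matrix representation could handle these as base kernels.

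We prove a converse to their result. Suppose the base kernel is nowhere zero, or is continuous with positive diagonal on a compact domain. Then the exact likelihood of the product can be computed in $O(n+q)$ arithmetic operations on all data sets if and only if the base kernel is finite-dimensional (Corollary 12). In the infinite-dimensional case, the worst-case cost is $\Omega(n\log n)$. For a nowhere-zero kernel of large finite dimension $z\le n$, it is $\Omega(n\log z)$ (Theorem 11). We assume no hardness conjecture and nothing about how matrices are represented.

The proof shows that the product kernel can encode a general sparse determinant. That alone does not give a lower bound, because, as far as we know, sparse determinants had not been shown to need superlinear arithmetic. Our main technical result is that they do (Theorem 9). We use a sparse network of rotations whose angles sweep out a large volume while its output stays in a small ball. Some output must then arise from superexponentially many settings of the angles, and a short computation cannot have that many solutions.

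Our results concern exact computation and worst-case placements of the data on the tree. They do not cover approximation or the posterior mean. They count arithmetic after the tree is built, so they do not rule out a cost of $O(nq)$, the time needed to read the bit strings. The constants we obtain are very small, so the bounds are only of asymptotic interest.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$, and let $b^{\le i}$ be the first $i$ bits of $b\in\mathbb B^q$. For weights $w\succeq0$, the binary tree kernel is

$$k_w(b,b')=\sum_{i=1}^q w_i\,[\![\,b^{\le i}=b'^{\le i}\,]\!],$$

where $[\![\cdot]\!]$ is 1 if its argument holds and 0 otherwise.

Let $k$ be a positive semidefinite *base kernel* on a set $\mathcal X$. A *data set* consists of locations $x_i\in\mathcal X$, strings $b_i\in\mathbb B^q$ and targets $y_i\in\mathbb R$, for $i=1,\dots,n$. Like Cohen and Osborne, we allow any placement of the data on the tree. Given noise variances $\lambda_i>0$, the covariance matrix of the observations is

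$$C_{ij}=k_w(b_i,b_j)\,k(x_i,x_j)+\lambda_i[\![i=j]\!].$$

The negative log likelihood, and the posterior variance of the function at the $i$th data point, are

$$\mathrm{NLL}=\tfrac12\left(y^\top C^{-1}y+\log\det C+n\log2\pi\right),\qquad \sigma_i^2=\lambda_i-\lambda_i^2(C^{-1})_{ii}.\tag{1}$$

We fix the data set in advance and consider two tasks.

- In the **weight task**, every $\lambda_i$ equals a constant $\lambda$, and the input is $w$. This is the inner loop of Cohen and Osborne's training procedure.
- In the **noise task**, $w$ is constant, and the input is $(\lambda_1,\dots,\lambda_n)$.

In either task, the *required output* may be any one of three things: the NLL, its gradient with respect to the input, or the vector $(\sigma_1^2,\dots,\sigma_n^2)$.

## 3 Dense dimension

The dimension of $k$, written $\dim k$, is that of the span of the functions $k(\cdot,x)$. High dimension alone does not make the product expensive. The white noise kernel $[\![x=x']\!]$ on an infinite domain is infinite-dimensional, but its product with $k_w$ splits into independent binary tree GPs. So we count only dimensions that are correlated with each other.

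**Definition 1 (Dense Dimension)** *$\operatorname{ddim}k$ is the supremum of those $p$ for which some $p$ points have a kernel matrix that is invertible and has no zero entry.*

Such a matrix is positive definite, so every subset of the points has the same property.

**Proposition 2 (Dimension and Dense Dimension)** *If $k$ is nowhere zero, then $\operatorname{ddim}k=\dim k$. If $\mathcal X$ is compact, $k$ is continuous, $k(x,x)>0$ for all $x$, and $\dim k=\infty$, then $\operatorname{ddim}k=\infty$.*

**Proof** A kernel matrix is the Gram matrix of the functions $k(\cdot,x_i)$, so it is invertible exactly when they are linearly independent. This gives the first claim.

For the second, every point has an open neighborhood $V$ with $k>0$ on $V\times V$. Finitely many of these cover $\mathcal X$. For at least one of them, the functions $k(\cdot,x)$ with $x\in V$ span an infinite-dimensional space. ■

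## 4 What does linear time mean?

We allow a different algorithm for every data set, with arbitrary real constants. Sorting, building trees and evaluating the base kernel are therefore free.

An *algorithm* is a finite tree of instructions on real numbers.

1. It may form any affine combination of inputs and earlier values, or branch on the sign of a value, at no cost.
2. It may multiply, divide or take a square root, at unit cost.
3. If its output is a scalar, it may finish by adding a linear combination of logarithms of computed values, at unit cost per logarithm.

Its *cost* is the largest total over all inputs. The model includes arithmetic circuits with division, Cholesky factorization, Kalman filtering, fast matrix multiplication, and Cohen and Osborne's tree matrix algorithms.

A *program* on an open ball is an algorithm without branches or logarithms whose denominators are nonzero, and whose radicands are positive, throughout the ball. The second part of the next lemma is the theorem of Baur and Strassen (1983).

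**Lemma 3 (Programs and Gradients)** *Suppose an algorithm of cost $L$ computes $F$ on a nonempty open subset of $\mathbb R^N$. If it uses no logarithms, a program of cost at most $L$ computes $F$ on some open ball. If $F$ is scalar, a program of cost at most $3L$ computes $\nabla F$ on some open ball.*

**Proof** Walk down the tree, keeping a ball on which all values so far are analytic. A value that is tested, or whose square root is taken, either vanishes on the whole ball or has constant nonzero sign on a smaller one. So we can shrink the ball until it follows a single path, and replace square roots of zero by zero.

For the gradient, differentiate this path in reverse mode. Write $\bar g$ for the derivative of the output with respect to a value $g$.

- A step $g=uv$ adds $\bar gv$ to $\bar u$ and $\bar gu$ to $\bar v$.
- A step $g=u/v$ adds $\bar g/v$ to $\bar u$ and $-(\bar g/v)g$ to $\bar v$.
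- A step $g=\sqrt u$ adds $\bar g/(2g)$ to $\bar u$.
- A final term $c\log u$ adds $c/u$ to $\bar u$, and the logarithm itself is no longer needed.

Each needs at most two extra operations, and affine steps remain free. ■

## 5 Related Work

Products of a tree-structured kernel with a general kernel appear as hierarchical GPs for irregularly sampled replicates (Hensman et al., 2013). Fast exact inference is available for state space kernels (Hartikainen and Särkkä, 2010), for product kernels on complete grids (Saatçi, 2012), and for kernels built from low-rank pieces on one tree (Chen et al., 2017; Cohen et al., 2022; Cohen and Osborne, n.d.). Backurs et al. (2017) prove nearly quadratic lower bounds for high-accuracy regression with the Gaussian kernel in high dimension, assuming the strong exponential time hypothesis. Our bound is smaller, but it is unconditional, and it applies when both factors are linear-time kernels.

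The earlier superlinear lower bounds we know for sparse factorizations and determinants restrict the algorithm. Hoffman et al. (1973) and Lipton et al. (1979) treat Gaussian elimination. Demmel (2018) treats factorizations with a restriction on which data each result may use. Boyapati et al. (2026) treat multilinear formulas.

For unrestricted circuits, the classical tool is Strassen's (1973) degree bound. Baur and Strassen (1983) used it to show that $\sum_{i\le n}x_i^n$ takes $\Omega(n\log n)$ operations, and Ben-Or (1983) treated square roots and branching. The same tool has recently been applied to the permanent (see Guo, 2026, and the work cited there). One cannot obtain our bound by writing that power sum as a small determinant, since any such determinant has size $\Omega(n^2)$ (Sheshadri, 2026; Kumar and Volk, 2026). We also use the degree bound. What is new is the proof that a sparse determinant has large degree.

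That proof borrows two ideas. Counting real solutions by comparing volumes is standard in random algebraic geometry (Edelman and Kostlan, 1995; Bürgisser and Lerario, 2020). Reducing second moments of a random circuit to a Markov chain is standard for quantum circuits (Harrow and Low, 2009). Our chain follows two cards through Thorp's (1973) shuffle.

## 6 Counting Solutions

**Definition 4 (Degree)** *Let $\Psi$ be a rational map from $\mathbb C^N$ to $\mathbb C^N$. A point is regular if $\Psi$ is defined there and has invertible Jacobian. The degree $\deg\Psi$ is the largest number of regular points with a common image.*

Suppose $\Psi$ has a regular point. Then a general fiber has exactly $[\mathbb C(t):\mathbb C(\Psi)]$ points (Harris, 1992, Proposition 7.16). A general fiber also avoids any given proper algebraic subset, because the image of that subset has dimension below $N$. In particular, its points are all regular. No other fiber has more regular points, since regular solutions persist when the target moves slightly. So $\deg\Psi$ is the degree of the field extension, and degrees of such maps multiply under composition.

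**Proposition 5 (Strassen's Degree Bound)** *If a program of cost $L$ computes a rational map $\Psi$ on an open ball of $\mathbb R^N$, then $\deg\Psi\le2^L$.*

We include the proof to cover square roots. It uses two facts from Heintz (1983), where the degree of an affine variety is the sum of the degrees of its components. First, $\deg(V\cap V')\le\deg V\deg V'$. Second, the closure of the image of $V$ under an affine map has degree at most $\deg V$.

**Proof** Introduce a variable $g_j$ for each operation of unit cost. It satisfies $g_j=uv$, $g_jv=u$ or $g_j^2=u$, where $u$ and $v$ are affine in the input $t$ and the earlier variables. These $L$ equations define a variety of degree at most $2^L$ in $\mathbb C^{N+L}$.

At a point $(t,g(t))$ produced by the program, the Jacobian of the equations with respect to $g$ is triangular with nonzero diagonal. Near that point, the variety is therefore the graph of a holomorphic extension of $g$. Let $V$ be the component containing this piece.

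The affine map $(t,g)\mapsto(t,\text{outputs})$ sends the piece onto an open piece of the graph of $\Psi$. So the closure of the image of $V$ is the closure $Y$ of that graph, and $\deg Y\le2^L$. Regular points with a common image give isolated points in the intersection of $Y$ with an affine subspace. There are at most $\deg Y$ of them. ■

## 7 Butterfly Rotations

Let $s=2^r\ge32$, index the coordinates of $\mathbb R^s$ by $\mathbb B^r$, and set

$$T=s/32,\qquad m=Ts/2=s^2/64,\qquad \mu=m/2=s^2/128.$$

For $\ell=1,\dots,T$, call two indices *partners in layer $\ell$* if they differ only in bit $\ell\bmod r$. Let $R_\ell$ be the $s\times s$ matrix that rotates the plane of each pair of partners by its own angle. There are $m$ rotations in all. Writing $\theta\in(-\pi,\pi)^m$ for their angles, define

$$Q(\theta)=R_T\cdots R_1.$$

**Theorem 6 (Many Preimages)** *One can choose $\mu$ of the angles, $\mu$ entries of $Q$, and fixed values for the other angles so that the following holds. The resulting map $\phi:(-\pi,\pi)^\mu\to\mathbb R^\mu$ takes some value at no fewer than*

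$$\Delta_s=2^{-3s^2}s^{s^2/256}$$

*points where its Jacobian is invertible.*

To prove this, we first show that different angles move $Q$ in nearly orthogonal directions. For rotations $a$ and $a'$, let $\Gamma_{aa'}=\frac12\operatorname{Tr}\big((\partial_aQ)^\top\partial_{a'}Q\big)$.

**Lemma 7 (Near Orthogonality)** *If the angles are independent and uniform, then $\mathbb E\|\Gamma-I\|_F^2\le T^2$.*

**Proof** Suppose rotation $a$ acts on $\{i,j\}$ in layer $\ell$. Then $\partial_aR_\ell=J_aR_\ell$, where $J_a$ is skew-symmetric, with entries $\pm1$ at $(i,j)$ and $(j,i)$ and zeros elsewhere. Suppose $a'$ acts on $\{i',j'\}$ in layer $\ell'\ge\ell$, and let $U=R_{\ell'}\cdots R_{\ell+1}$. Cancelling common orthogonal factors gives

$$\Gamma_{aa'}=\tfrac12\operatorname{Tr}\big((UJ_aU^\top)^\top J_{a'}\big)=\pm(UJ_aU^\top)_{i'j'}.\tag{2}$$

In particular, $\Gamma_{aa'}=[\![a=a']\!]$ when $\ell'=\ell$.

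Now let $W$ be a fixed skew-symmetric matrix and $R$ a random layer, and write $\bar u$ for the partner of an index $u$. If $u$ and $v$ are partners, then $(RWR^\top)_{uv}=W_{uv}$. For any other distinct $u$ and $v$,

$$(RWR^\top)_{uv}=\sum_{u'\in\{u,\bar u\}}\ \sum_{v'\in\{v,\bar v\}}R_{uu'}R_{vv'}W_{u'v'}.$$

Up to sign, each coefficient is a sine or cosine of one angle times a sine or cosine of an independent angle. The four coefficients are orthogonal as random variables, and each has mean square $1/4$. So $\mathbb E(RWR^\top)_{uv}^2$ is the average of the four values $W_{u'v'}^2$.

The same update rule governs the following process. Put two tokens at distinct indices, and in each layer swap the contents of each pair of partners independently with probability $1/2$. Start the tokens at $\{i,j\}$ just after layer $\ell$. By induction over the layers, $\mathbb E(UJ_aU^\top)_{uv}^2$ is the probability that they occupy $\{u,v\}$ after layer $\ell'$. By Equation 2,

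$$\sum_{a'\text{ in layer }\ell'}\mathbb E\,\Gamma_{aa'}^2=\Pr(\text{the tokens are partners in layer }\ell').\tag{3}$$

Let $d$ be the bitwise XOR of the tokens' indices. Layer $h$ can change only bit $h\bmod r$ of $d$. It leaves that bit equal to 1 if the tokens are partners, and makes it a fair coin otherwise. So, conditional on the past, it leaves the bit equal to 0 with probability at most $1/2$.

The event in Equation 3 requires every bit of $d$ except bit $\ell'\bmod r$ to be 0. If $\ell<\ell'<\ell+r$, this is impossible, because bit $\ell\bmod r$ is still 1. If $\ell'\ge\ell+r$, each of the $r-1$ layers before $\ell'$ must leave its bit equal to 0. This has probability at most $2^{-(r-1)}=2/s$.

Each layer has $s/2$ rotations, so

$$\mathbb E\|\Gamma-I\|_F^2\le2\binom T2\cdot\frac s2\cdot\frac2s\le T^2.\qquad■$$

**Proof of Theorem 6** By Markov's inequality, $\|\Gamma-I\|_F^2\le2T^2=m/8$ with probability at least $1/2$. On this event, at most $m/2$ eigenvalues of $\Gamma$ are below $1/2$.

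Let $D$ be the $s^2\times m$ Jacobian of $Q$. Since $D^\top D=2\Gamma$, at least $\mu$ eigenvalues of $D^\top D$ are then at least 1. By the Cauchy–Binet formula, the squares of the $\mu\times\mu$ minors of $D$ sum to the $\mu$th elementary symmetric function of the eigenvalues. That sum is at least 1, so the absolute values of the minors also sum to at least 1.

There are at most $2^{s^2+m}$ minors. So one of them has expected absolute value at least $2^{-s^2-m-1}\ge2^{-2s^2}$. Choose the angles and entries that index this minor. By Fubini's theorem, we can fix the other angles so that

$$\int_{(-\pi,\pi)^\mu}|\det D\phi|\ \ge\ (2\pi)^\mu\,2^{-2s^2}.\tag{4}$$

By the area formula (Federer, 1969, Theorem 3.2.3), the left side equals the integral, over $\xi\in\mathbb R^\mu$, of the number of preimages of $\xi$ with invertible Jacobian.

Because $Q$ is orthogonal, $\|Q\|_F=\sqrt s$. So the image of $\phi$ lies in a ball of radius $\sqrt s$, whose volume is at most $(2\pi es/\mu)^{\mu/2}$. Dividing Equation 4 by this volume, some $\xi$ has at least

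$$2^{-2s^2}\left(\frac{2\pi\mu}{es}\right)^{\mu/2}\ge2^{-2s^2}\left(\frac s{128}\right)^{s^2/256}\ge\Delta_s$$

such preimages. ■

## 8 Sparse Determinants

We now place $Q$ inside the inverse of a sparse matrix, using the usual encoding of a matrix product. Let $A(\theta)$ consist of $s\times s$ blocks, with block rows and columns numbered $0,\dots,T$. Its diagonal blocks are $I$, block $(\ell,\ell-1)$ is $-R_\ell$, and all other blocks are zero. Forward substitution shows that block $(T,0)$ of $A^{-1}$ is $Q$. Define

$$M(\theta)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\text{so that}\qquad M(\theta)^{-1}=\begin{pmatrix}0&A^{-\top}\\A^{-1}&0\end{pmatrix}.\tag{5}$$

**Definition 8 (Butterfly Graph)** *The graph $G_s$ has a vertex for each row of $M$ and a loop at every vertex. Its other edges correspond to the following positions in the upper right block $A$: the diagonal, the four entries of each rotation, and every entry of block $(0,T)$. The graph $G_{s,c}$ consists of $c$ disjoint copies of $G_s$.*

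We count loops as edges. The graph $G_s$ has $2s(T+1)\le s^2$ vertices and

$$N_s=3s(T+1)+4m+s^2\in[s^2,2s^2]$$

edges. A symmetric matrix supported on a graph with $N$ edges is a point of $\mathbb R^N$ or $\mathbb C^N$. For any symmetric matrix $S$, write $S|_G$ for its entries on the edges of $G$.

Although block $(0,T)$ of $A$ is zero, block $(0,T)$ of $A^{-\top}$ is $Q^\top$. So by Equation 5, $M(\theta)^{-1}|_{G_s}$ contains every entry of $Q(\theta)$.

**Theorem 9 (Sparse Determinant)** *Let $N=N_s$, and let $\Theta$ range over any nonempty open set of positive definite matrices supported on $G_s$. Every algorithm that computes $\det\Theta$, $\log\det\Theta$ or $\Theta^{-1}|_{G_s}$ from the $N$ entries of $\Theta$ has cost $\Omega(N\log N)$.*

The proof needs one lemma, which we state in the generality required by the next section.

**Lemma 10 (Large Degree)** *Let $G=G_{s,c}$ and $N=cN_s$. There is a polynomial map $\Phi:\mathbb C^{2N}\to\mathbb C^N$ with real coefficients, computable with at most $N$ multiplications, such that for every real symmetric matrix $H$ on the vertices of $G$, the map*

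$$\Psi_H(\Theta)=\Phi\big(\Theta,\ (H+\Theta)^{-1}|_G\big)$$

*on matrices supported on $G$ has degree at least $\Delta_s^c$.*

The matrix $H$ may be dense.

**Proof** For each copy of $G_s$, let $\Phi$ output the following.

1. For each of the $\mu$ rotations chosen in Theorem 6, let $\left(\begin{smallmatrix}\alpha&\beta\\\gamma&\delta\end{smallmatrix}\right)$ be the entries of $\Theta$ in its four positions. Output $\alpha-\delta$, $\beta+\gamma$ and $\alpha^2+\beta^2$.
2. Output every other entry of $\Theta$ on that copy.
3. Output the $\mu$ entries of the second argument in the positions where $M^{-1}$ holds the chosen entries of $Q$.

This gives $3\mu+(N_s-4\mu)+\mu=N_s$ outputs per copy, and uses $2\mu$ multiplications per copy.

First let $H=0$. For each copy, pick one of the preimages $\theta$ from Theorem 6, and set that block of $\Theta$ to $M(\theta)$. This produces at least $\Delta_s^c$ distinct matrices with the same image under $\Psi_0$.

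Each of them is regular. A tangent vector killed by the derivatives of the outputs of types 1 and 2 is a complex combination of the derivatives of $\Theta$ in the chosen angles. On that space, the derivative of the outputs of type 3 is block diagonal with blocks $D\phi$, and these are invertible.

Now take any $H$. By the implicit function theorem, these finitely many regular solutions persist for $\Psi_{\varepsilon H}$ when $\varepsilon>0$ is small. So $\deg\Psi_{\varepsilon H}\ge\Delta_s^c$. But $\Psi_{\varepsilon H}(\varepsilon\Theta)$ is $\Psi_H(\Theta)$ with each coordinate multiplied by $\varepsilon$, $\varepsilon^2$ or $\varepsilon^{-1}$. The two maps therefore have the same degree. ■

**Proof of Theorem 9** The derivative of $\log\det\Theta$ with respect to the entry on an edge $f$ is $\nu_f(\Theta^{-1})_f$, where $\nu_f=1$ for loops and $\nu_f=2$ otherwise. So by Lemma 3, an algorithm of cost $L$ for any of the three outputs gives a program of cost at most $3(L+1)$ for $\Theta^{-1}|_{G_s}$. Appending $\Phi$ gives a program for $\Psi_0$. By Proposition 5 and Lemma 10,

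$$3(L+1)+N\ \ge\ \frac{s^2}{256}\log_2s-3s^2.$$

Since $s^2\le N\le2s^2$, the result follows. ■

The same bound holds for weighted counting of spanning trees. Replace each loop of $G_s$ by an edge to a single new vertex. By the matrix-tree theorem, the weighted count is the determinant of the Laplacian with that vertex removed. The $N$ entries of this matrix are an invertible linear function of the $N$ edge weights, so Theorem 9 applies.

## 9 Sparse Determinants Inside the Product Kernel

**Theorem 11 (Lower Bound)** *There are absolute constants $c_0>0$ and $z_0$ such that the following holds. Let $k$ be any kernel, let $\lambda>0$, and let $n$ and $z$ be integers with $z_0\le z\le\min(n,\operatorname{ddim}k)$.*

*(a) There is a data set of at most $n$ points, with depth $q\le n$, on which the weight task costs at least $c_0n\log z$.*

*(b) There is a data set of at most $n$ points, with depth $q\le\log_2n+2$, and a weight vector with two nonzero entries, for which the noise task costs at least $c_0n\log z$.*

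*Both statements hold for each of the three required outputs.*

The idea is to give each edge of a graph its own branch of the tree, with one observation at each end of the edge. The observations on that branch then add one adjustable edge to the posterior precision of the function shared by the branches.

**Proof** *The data.* Let $s$ be the largest power of two with $4s^2\le z$. Then $s>\sqrt z/4$, and $s\ge32$ if $z_0$ is large. Let $c=\lfloor n/(2N_s)\rfloor\ge1$, $G=G_{s,c}$ and $N=cN_s$, so that $n/4\le N\le n/2$.

Assign a location to each vertex of $G_s$, so that the kernel matrix of these locations is invertible with no zero entry. Use the same locations in every copy, and let $K$ be the block diagonal matrix with $c$ copies of that kernel matrix.

Number the edges of $G$ from 1 to $N$. For each edge $e=\{u,v\}$, including loops, create two data points, at the locations of $u$ and $v$. All targets are 0. The strings of both points begin with the same two fields. The first has $\lceil\log_2c\rceil+1$ bits and names the copy. The second has $\lceil\log_2N_s\rceil$ bits and names the edge within the copy. Their total length is at most $\log_2n+2$. The last bit of the first field has weight 1, and weights not mentioned are 0.

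We now make the input an affine function of $t\in\mathbb R^N$, which costs nothing.

For (a), append a third field of $N+1$ bits, so that $q\le n$ for large $n$. The first point of edge $e$ has all zeros there, and the second has a single 1, in position $e+1$. For $0<t_1<\dots<t_N<1$, give these bits the weights

$$t_1,\ t_2-t_1,\ \dots,\ t_N-t_{N-1},\ 1-t_N.$$

Then $k_w$ is $1+t_e$ between the two points of $e$, and 2 between a point and itself.

For (b), give the last bit of the second field weight 1. Then $k_w$ is 2 within each edge. Give the first point of $e$ noise variance $t_e>0$, and the second point noise variance $\lambda$.

In both cases, $k_w$ is 1 between different edges of one copy and 0 between copies. Let $P$ be the 0–1 matrix whose row for each data point selects its vertex. Then

$$C=PKP^\top+B,$$

where $B$ is block diagonal, with one positive definite block $B_e$ per edge:

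$$\text{(a)}\ \ B_e=\begin{pmatrix}K_{uu}+\lambda&t_eK_{uv}\\t_eK_{uv}&K_{vv}+\lambda\end{pmatrix},\qquad\text{(b)}\ \ B_e=\begin{pmatrix}K_{uu}+t_e&K_{uv}\\K_{uv}&K_{vv}+\lambda\end{pmatrix}.$$

Let $\Theta(t)=P^\top B^{-1}P$, which is supported on $G$, and let $S=(K^{-1}+\Theta)^{-1}$. The matrix determinant lemma and the Woodbury identity give

$$\log\det C=\sum_e\log\det B_e+\log\det K+\log\det(K^{-1}+\Theta),\tag{6}$$

$$C^{-1}=B^{-1}-B^{-1}PSP^\top B^{-1}.\tag{7}$$

*The map $t\mapsto\Theta(t)$ has a regular point.* If $e$ is a loop, $t_e$ affects only $\Theta_e$. Otherwise it affects $\Theta_e$ and the diagonal entries at the two ends of $e$. The contribution $h_e(t_e)$ of $B_e^{-1}$ to $\Theta_e$ is as follows.

| | $e=\{u,v\}$ with $u\ne v$ | $e$ a loop at $u$ |
|---|---|---|
| (a) | $-t_eK_{uv}/\det B_e$ | $2/\big((1+t_e)K_{uu}+\lambda\big)$ |
| (b) | $-K_{uv}/\det B_e$ | $1/\big(K_{uu}+t_e\lambda/(t_e+\lambda)\big)$ |

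None of these is constant, because $K_{uv}\ne0$, $K_{uu},K_{vv}>0$ and $\lambda>0$. With the loops listed first, the Jacobian of $t\mapsto\Theta(t)$ is triangular with diagonal entries $h_e'(t_e)$. It is therefore invertible at a general point. Since degrees multiply, Lemma 10 gives

$$\deg\big(t\mapsto\Psi_{K^{-1}}(\Theta(t))\big)\ge\Delta_s^c.\tag{8}$$

*Each required output reveals $S|_G$.* Suppose an algorithm of cost $L$ solves the task. By Lemma 3, a program of cost at most $3L$ computes, on some ball of values of $t$, either $\nabla_t\mathrm{NLL}$ or the posterior variances.

In the first case, recall that $y=0$, and differentiate Equation 6:

$$2\,\frac{\partial\,\mathrm{NLL}}{\partial t_e}-\frac{\partial\log\det B_e}{\partial t_e}=\sum_f\nu_f\,\frac{\partial\Theta_f}{\partial t_e}\,S_f.\tag{9}$$

For a loop, the right side is $h_e'S_e$. For any other edge $\{u,v\}$, it is $2h_e'S_e$ plus known multiples of $S_{uu}$ and $S_{vv}$. So we can solve for the loops first, and then for the other edges.

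In the second case, Equation 1 gives $(C^{-1})_{ii}$ for the first point $i$ of each edge $e=\{u,v\}$. Let $(\rho_1,\rho_2)$ be the first row of $B_e^{-1}$. By Equation 7,

$$\rho_1-(C^{-1})_{ii}=\rho_1^2S_{uu}+2\rho_1\rho_2S_{uv}+\rho_2^2S_{vv}.\tag{10}$$

For a loop, the right side is $(\rho_1+\rho_2)^2S_{uu}$. The sum $\rho_1+\rho_2$ equals $1/((1+t_e)K_{uu}+\lambda)$ in (a) and $\lambda/\det B_e$ in (b), so it is nonzero. For any other edge, $\rho_1\rho_2\ne0$. Again we solve for the loops first.

*Counting.* Every coefficient in Equations 9 and 10, and every entry of $B_e^{-1}$, is a rational function of $t_e$ of bounded degree. Shrink the ball to avoid the zeros of all denominators. Then $O(N)$ further operations compute $\Theta(t)$, $S|_G$ and $\Psi_{K^{-1}}(\Theta(t))$, with an absolute implied constant. By Proposition 5 and Equation 8,

$$3L+O(N)\ \ge\ cs^2\left(\frac{\log_2s}{256}-3\right).$$

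Finally, $cs^2\ge N/2\ge n/8$ and $\log_2s\ge\frac12\log_2z-2$. So $L\ge c_0n\log z$ once $z_0$ is large enough. ■

**Corollary 12 (Dichotomy)** *Let $k$ be nowhere zero, or continuous with positive diagonal on a compact domain. Fix either task and any one of the required outputs. The task has cost $O(n+q)$ on all data sets, and for all $w$ in the noise task, if and only if $k$ is finite-dimensional.*

**Proof** Suppose $\dim k=z<\infty$. Cohen and Osborne's Proposition 9, Theorem 7 and Algorithms 1–3 compute $\log\det C$, $C^{-1}y$ and the diagonal of $C^{-1}$ in $O(nz^3+q)$ operations, given the tree and equal noise variances. Unequal variances are absorbed by dividing the $i$th feature vector and target by $\sqrt{\lambda_i}$. Reverse-mode differentiation gives the gradient at a constant multiple of this cost.

If $\dim k=\infty$, then $\operatorname{ddim}k=\infty$ by Proposition 2. Apply Theorem 11 with $z=n$. ■

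For example, the kernel $e^{-|x-x'|}$ on the line and the binary tree kernel each have an exact likelihood of linear cost. Their product does not.

Our hard data sets have repeated locations and zero targets. Neither feature is needed.

**Proposition 13 (Stability)** *The bounds of Theorem 11 persist under all sufficiently small changes to the targets and to the values $k(x_i,x_j)$. In particular, if $k$ is continuous on a metric space without isolated points, the locations can be taken distinct, so that each string is a function of its location.*

**Proof** Let $o(t)$ be the gradient or the vector of variances. The proof of Theorem 11 constructs a rational map $\Xi$ of cost $O(N)$, with denominators depending only on $t$, such that $t\mapsto\Xi(t,o(t))$ has degree at least $\Delta_s^c$. Choose a general fiber of this map. Its points are regular, and they avoid the zeros of $\det C$ and of those denominators.

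Now perturb the data, keeping $\Xi$ fixed. The vector $o(t)$ is rational in $t$, the targets and the kernel values, and its denominators are powers of $\det C$. By the implicit function theorem, the regular solutions persist under small perturbations. So the degree is still at least $\Delta_s^c$, and the counting step is unchanged. ■

## 10 Conclusion

Cohen and Osborne's extension has linear arithmetic cost for every finite-dimensional base kernel. Among kernels that are nowhere zero, or continuous with positive diagonal on a compact domain, no exact likelihood algorithm can enlarge that class. The obstruction is a sparse determinant, for which we proved an unconditional $\Omega(N\log N)$ lower bound.

We do not know whether $n\log n$ is the true cost for any infinite-dimensional base kernel, and it may be much larger. The posterior mean also remains open. It is determined by $O(n)$ quadratic equations in the inputs and unknowns, so the degree bound cannot show that it is superlinear.

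## References

A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *Advances in Neural Information Processing Systems*, 2017.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

M. Ben-Or. Lower bounds for algebraic computation trees. In *ACM Symposium on Theory of Computing*, 1983.

P. Boyapati, S. Chillara, and P. Vempati. Multilinear formula lower bounds for sparse determinants. ECCC report TR26-090, 2026.

P. Bürgisser and A. Lerario. Probabilistic Schubert calculus. *Journal für die reine und angewandte Mathematik*, 760:1–58, 2020.

J. Chen, H. Avron, and V. Sindhwani. Hierarchically compositional kernels for scalable nonparametric learning. *Journal of Machine Learning Research*, 18, 2017.

M. K. Cohen and M. A. Osborne. A linear-time, infinite-dimensional extension of any finite-dimensional kernel. Manuscript, n.d.

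M. K. Cohen, S. Daulton, and M. A. Osborne. Log-linear-time Gaussian processes using binary tree kernels. In *Advances in Neural Information Processing Systems*, 2022.

J. Demmel. An arithmetic complexity lower bound for computing rational functions, with applications to structured and sparse linear algebra. Technical Report UCB/EECS-2018-82, 2018.

A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the American Mathematical Society*, 32:1–37, 1995.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

J. Guo. An $n^2\log\log n$ lower bound for permanent circuits with valid division. arXiv:2609.29568, 2026.

J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

A. W. Harrow and R. A. Low. Random quantum circuits are approximate 2-designs. *Communications in Mathematical Physics*, 291:257–302, 2009.

J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. In *IEEE International Workshop on Machine Learning for Signal Processing*, 2010.

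J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.

J. Hensman, N. D. Lawrence, and M. Rattray. Hierarchical Bayesian modelling of gene expression time series across irregularly sampled replicates and clusters. *BMC Bioinformatics*, 14:252, 2013.

A. J. Hoffman, M. S. Martin, and D. J. Rose. Complexity bounds for regular finite difference and finite element grids. *SIAM Journal on Numerical Analysis*, 10:364–369, 1973.

M. Kumar and B. L. Volk. A quadratic lower bound on determinantal complexity. arXiv:2609.34462, 2026.

R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16:346–358, 1979.

Y. Saatçi. *Scalable Inference for Structured Gaussian Process Models*. PhD thesis, University of Cambridge, 2012.

K. Sheshadri. A short proof of a quadratic lower bound on the border determinantal complexity of $x_1^n+\cdots+x_n^n$ over $\mathbb C$: A simple human exposition. arXiv:2606.11090, 2026.

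V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20:238–251, 1973.

E. O. Thorp. Nonrandom shuffling with applications to the game of Faro. *Journal of the American Statistical Association*, 68:842–847, 1973.
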